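# PROXIMAL POINT ALGORITHMS ON HADAMARD MANIFOLDS: OPTIMAL BOUNDS FOR FINITE TERMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a maximal monotone vector field with full domain on a Hadamard manifold, satisfying the global weak sharp minima-like condition with modulus $\alpha$. With parameter $\lambda$, the proximal point algorithm finds a singularity in $N$ steps from any distance at most $Ns$, where $s=\alpha/\lambda$. We study how far an arbitrary deterministic method with $N$ resolvent evaluations can enlarge this radius. In Euclidean spaces of dimension at least $2N+1$, for fields with a unique singularity, we find the optimal radius exactly; it equals $s(2N-\frac12\log N+O(1))$. In every fixed constant curvature $-k^2\le0$ and dimension at least $2N+1$, the optimal radius is asymptotic to $2Ns$, with or without uniqueness. If $\sigma=ks\ge1$, then in every dimension at least two it equals
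$$k^{-1}\big[N\sigma+N\min\{\sigma,\tfrac12\log(N\sigma)\}+O(N+\log\sigma)\big].$$
Consequently, no method improves on the radius $Ns$ uniformly over Hadamard surfaces, even for convex minimization.

**Key words.** proximal point algorithm, Hadamard manifolds, monotone vector fields, finite termination, lower complexity bounds

**AMS subject classifications.** Primary, 49J40; Secondary, 47H05, 90C60

## 1. Introduction

Many problems of optimization on manifolds amount to finding a singularity of a monotone vector field $A$ on a Hadamard manifold $M$, that is, a point of $S:=A^{-1}(0)$. A basic tool is the resolvent $J_\lambda$, defined by
$$y=J_\lambda x\iff \lambda\exp_y^{-1}x\in A(y).$$
Its iteration is the proximal point algorithm, studied in this setting in [17].

**Algorithm P.** Given $x_0\in M$ and parameters $\lambda_n>0$, set $x_{n+1}:=J_{\lambda_n}x_n$.

In linear spaces, finite termination of this algorithm was proved by Rockafellar [21] when $0\in\operatorname{int}A(z)$ for some $z$, and by Ferris [9] for weak sharp minima. Bento and Cruz Neto [2] treated convex functions on Hadamard manifolds. Wang, Li, Lopez, and Yao [22] established finite termination for monotone vector fields under a *weak sharp minima-like condition*. Its global form, with modulus $\alpha>0$, is
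$$\overline{\mathbf B(0,\alpha)}\subset A(z)+T_zS\quad\text{for each }z\in S,\tag{1.1}$$
where $T_zS$ is the tangent cone. For constant $\lambda_n=\lambda$ and $s:=\alpha/\lambda$, an elementary estimate (Lemma 2.1) shows that $N$ steps suffice if $d(x_0,S)\le Ns$.

Our aim is to determine how much sooner any other method can terminate. Let $R_N(M)$ be the supremum of the initial distances from which some deterministic method finds an exact singularity with $N$ resolvent evaluations, for all maximal monotone fields with full domain satisfying (1.1). Let $R_N^*(M)$ be the same quantity for fields with a unique singularity. Write $\mathbb M_k^m$ for the $m$-dimensional Hadamard manifold of constant curvature $-k^2$. For constant parameters we prove the following.

1. If $m\ge2N+1$, then $R_N^*(\mathbb R^m)=s\rho_N$, where $\rho_N=2N-\frac12\log N+O(1)$ is given by an explicit recursion (Theorem 3.3).
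2. For fixed $k\ge0$ and $s$, and for $m\ge 2N+1$, both $R_N(\mathbb M_k^m)$ and $R_N^*(\mathbb M_k^m)$ are asymptotic to $2Ns$ as $N\to\infty$ (Corollary 4.5).
3. If $m\ge2$ and $\sigma:=ks\ge1$, then, with an absolute implied constant (Corollary 5.4),
$$kR_N(\mathbb M_k^m)=N\sigma+N\min\{\sigma,\tfrac12\log(N\sigma)\}+O(N+\log\sigma).\tag{1.2}$$
4. The infimum of $R_N(M)$ over Hadamard surfaces is exactly $Ns$. For arbitrary prescribed parameters it is $\sum_{n<N}\alpha/\lambda_n$ (Corollary 5.5).

Thus, in high dimension and constant curvature, Algorithm P can asymptotically be beaten by a factor of two and no more. By (1.2), strong negative curvature delays the full gain until $\log N$ is about $2ks$. The hard instances in assertions 3 and 4 are subdifferentials of convex functions.

The closest results in linear spaces concern the residual $\|x-J_\lambda x\|$. The accelerated method of Kim [15] (see also Lieder [18]) reduces it to $d(x_0,S)/N$, and Park and Ryu [20] proved that this is exactly optimal; see also [14]. Under (1.1), that guarantee certifies termination only within radius $Ns$, about half of the optimum. In hyperbolic spaces, lower bounds for first-order methods begin with Hamilton and Moitra [12] and Criscitiello and Boumal [5, 6]. They were recently made tight for Lipschitz convex functions [4, 23]. These bounds concern a different oracle and hold up to constant or logarithmic factors, whereas our question is about the leading constant.

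We use several known ideas: resisting oracles [19], shrinking enclosing balls [3], over-relaxation [8], the fixed point argument of Debrunner and Flor [7], and perturbation of convex functions by bump functions [5].

Section 2 contains definitions and two lemmas. Sections 3 and 4 treat Euclidean and hyperbolic spaces, respectively. Section 5 deals with minimization problems, and section 6 gives two examples.

## 2. Preliminaries

A set of pairs $(y,v)$ with $v\in T_yM$ is *monotone* if any two of its members $(y,v)$, $(z,w)$ satisfy
$$\langle v,\exp_y^{-1}z\rangle+\langle w,\exp_z^{-1}y\rangle\le0.\tag{2.1}$$
Let $\mathcal A_\alpha(M)$ consist of the maximal monotone fields with domain $M$ for which $S\neq\emptyset$ and (1.1) holds. For these fields, $J_\lambda$ is single-valued and everywhere defined, and $S$ is closed and convex [22, Remarks 2.1 and 4.2]. The subdifferential of a finite convex function is maximal monotone with domain $M$ [17]. We write $d_S:=d(\cdot,S)$ and $t_+:=\max\{t,0\}$, and denote the projection onto $S$ by $P_S$.

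Fix $o\in M$ and positive parameters $\lambda_0,\dots,\lambda_{N-1}$. An *$N$-step method* chooses $x_n\in M$ as an arbitrary function of $y_0,\dots,y_{n-1}$ and receives $y_n=J_{\lambda_n}x_n$, for $n=0,\dots,N-1$. It then outputs a point determined by these answers.

The *termination radius* $R_N(M)$ is the supremum of all $R$ such that some $N$-step method outputs a point of $S$ for every $A\in\mathcal A_\alpha(M)$ with $d_S(o)\le R$. The method may depend on $M$, $o$, $\alpha$, $R$, and the parameters. Restricting to fields for which $S$ is a singleton defines $R_N^*(M)\ge R_N(M)$.

To prove $R_N^*\le R$, it suffices to answer the queries of any method consistently with two fields whose unique singularities are distinct and lie within distance $R$ of $o$. Such a bound also applies to inexact resolvent oracles, since exact answers are admissible.

Replacing $(A,\lambda_n)$ by $(cA,c\lambda_n)$ leaves the resolvents unchanged. Multiplying all distances by $k$ also leaves them unchanged, and multiplies $\alpha$ by $k$. We use these scalings freely. Unless stated otherwise, $\lambda_n=\lambda$ and $s=\alpha/\lambda$.

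**Lemma 2.1.** *Let $A\in\mathcal A_\alpha(M)$ and $y=J_\lambda x\notin S$. Then $d_S(y)\le d_S(x)-\alpha/\lambda$, and in particular $d(x,y)\ge\alpha/\lambda$. Hence, for arbitrary parameters, Algorithm P satisfies $x_N\in S$ whenever $d_S(x_0)\le\sum_{n<N}\alpha/\lambda_n$.*

*Proof.* Put $z=P_Sy$, $e=\exp_z^{-1}y/d_S(y)$, and $\nu=-\exp_y^{-1}z/d_S(y)$. The vector $e$ is normal to $S$, so (1.1), applied to $\alpha e$, gives $w\in A(z)$ with $\langle w,e\rangle\ge\alpha$. By monotonicity, $\langle\lambda\exp_y^{-1}x,\nu\rangle\ge\alpha$.

The convex function $d_S$ is at most $d(\cdot,z)$, with equality at $y$. Its only subgradient at $y$ is therefore $\nu$, and $d_S(x)\ge d_S(y)+\alpha/\lambda$. The last assertion follows because resolvents fix the points of $S$. ∎

For $k=1$ we use the hyperboloid
$$\mathbb H^m=\{x=(x^0,x')\in\mathbb R^{1,m}:\langle x,x\rangle=-1,\ x^0>0\},\qquad \langle x,y\rangle=-x^0y^0+x'\cdot y'.$$
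Here $T_y\mathbb H^m=y^\perp$. With $\ell=d(x,y)$, one has
$$\cosh\ell=-\langle x,y\rangle,\qquad \exp_y^{-1}x=\frac{\ell}{\sinh\ell}\,x-(\ell\coth\ell)\,y.\tag{2.2}$$
Thus (2.1) becomes $\langle v,z\rangle+\langle w,y\rangle\le0$.

**Lemma 2.2.** *Let $M=\mathbb M_k^m$, let $\{(y_i,v_i)\}$ be a finite monotone set, and let $z\in M$ satisfy*
$$\langle v_i,\exp_{y_i}^{-1}z\rangle\le-\alpha\,d(y_i,z)\quad\text{for all }i.$$
*Then some $A\in\mathcal A_\alpha(M)$ has $S=\{z\}$ and $v_i\in A(y_i)$ for all $i$.*

*Proof.* Adding the pairs $(z,w)$ with $\|w\|\le\alpha$ gives a compact monotone set $G$. In any monotone extension of $G$, vectors at points other than $z$ have norm at least $\alpha$. By Zorn's lemma, it therefore suffices to find a monotone extension with domain $M$.

In $\mathbb R^m$, a monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. Moreover, a maximal monotone operator with bounded domain is surjective [1, Chapter 21]. Applying these facts to $G^{-1}$ settles the case $k=0$.

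For $k=1$, use the infinitesimal Pogorelov map (cf. [13])
$$(y,v)\mapsto(\bar y,\bar v):=(y'/y^0,\ v'/y^0).$$
It is a homeomorphism of $T\mathbb H^m$ onto $\mathbf B(0,1)\times\mathbb R^m$, and $\langle v,z\rangle=y^0z^0\,\bar v\cdot(\bar z-\bar y)$. Hence it preserves monotonicity in both directions. Extend the image of $G$ to $\mathbb R^m$, restrict to the unit ball, and map back. ∎

## 3. The exact termination radius in Euclidean spaces

In the proofs of this section we normalize $\alpha=\lambda=1$. Define
$$h(r):=\inf_{0<\theta<\pi/2}(\sec\theta+r\cot\theta),\qquad \rho_0:=0,\quad \rho_{N+1}:=\sqrt{\rho_N^2+h(\rho_N)^2}.$$
The function $h$ is continuous on $[0,\infty)$, and $h(0)=\rho_1=1$.

For $r>0$ the infimum is attained at some $\theta$. For $|\omega|\le1$, the Cauchy–Schwarz inequality gives $1+\omega\cos\theta\ge\sin\theta\sqrt{1-\omega^2}$. With $b(r):=\sec\theta-r\cot\theta$, it follows that
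$$(h(r)+\omega)^2-(b(r)+\omega)^2=4r\cot\theta\,(\sec\theta+\omega)\ge4r\sqrt{1-\omega^2}.\tag{3.1}$$

**Lemma 3.1.** *Let $A\in\mathcal A_1(\mathbb R^m)$ with $S=\{z\}$, let $r\ge1$, and suppose that $\|x-z\|^2\le r^2+h(r)^2$. Put $y=J_1x$ and $v=x-y$. If $\|v\|<1$, set $x^+=y$. Otherwise write $\|v\|=\sec\theta$ with $0\le\theta<\pi/2$, and set*
$$x^+=y-t\,v/\|v\|,\qquad t=r\min\{1,\cot\theta\}.$$
*Then $\|x^+-z\|\le r$.*

*Proof.* If $\|v\|<1$, then $y=z$ by Lemma 2.1. Otherwise put $\varrho=\|y-z\|$. Since $A(z)$ contains the unit ball, $\langle v,y-z\rangle\ge\varrho$. Therefore
$$\varrho^2+2\varrho+\sec^2\theta\le r^2+h(r)^2,\qquad \|x^+-z\|^2\le\varrho^2-2t\varrho\cos\theta+t^2.\tag{3.2}$$
Let $\bar\varrho=r/\sin\theta$ if $\theta\ge\pi/4$, and $\bar\varrho=2r\cos\theta$ if $\theta\le\pi/4$. We claim that $\varrho\le\bar\varrho$. In the first case,
$$\bar\varrho^2+2\bar\varrho+\sec^2\theta=r^2+(\sec\theta+r\cot\theta)^2\ge r^2+h(r)^2.$$
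In the second case the left side equals $4r^2c^2+4rc+c^{-2}$, where $c=\cos\theta$. As $r\ge1$, this is increasing for $c\ge1/\sqrt2$, so the same lower bound holds. The claim follows from (3.2).

The last expression in (3.2) is convex in $\varrho$. It is at most $r^2$ at $0$ and equals $r^2$ at $\bar\varrho$, which proves the lemma. ∎

The next lemma shows that no other query does better. Given a linear subspace $V$ and $c\in V$, call a finite monotone set of pairs in $V\times V$ *$(c,r)$-admissible* if each pair satisfies
$$\langle v,y-c\rangle\ge\sqrt{\|y-c\|^2+r^2}.\tag{3.3}$$

**Lemma 3.2.** *Let $r>0$, and let $G\subset V\times V$ be $(c,\sqrt{r^2+h(r)^2})$-admissible. Let $x\in V$, let $e\perp V$ be a unit vector, and put $V'=V\oplus\mathbb Re$ and $c'=c+h(r)e$. Then there are $y,v\in V'$ with $y+v=x$ such that $G\cup\{(y,v)\}$ is $(c',r)$-admissible.*

*Proof.* Translate so that $c=0$. By orthogonality, $G$ is $(c',r)$-admissible. For $y,v\in V'$, inequality (3.3) with center $c'$ is equivalent to
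$$\langle v-w,y-c'\rangle\ge r\sqrt{1-\|w\|^2}\quad\text{for all }w\in V',\ \|w\|\le1.$$
Write $w=w_V+\omega e$ and $q(w)=(h(r)+\omega)^2-4r\sqrt{1-\|w\|^2}$. If $y+v\in V$, polarization turns this condition into
$$\|(y-v)-(c'-w)\|^2\le\|y+v-w_V\|^2+q(w).\tag{3.4}$$
By (3.1), we may define
$$\iota(w):=\Big(w_V,\ b(r)+\omega,\ \sqrt{q(w)-(b(r)+\omega)^2}\Big)\in V\times\mathbb R^2.$$
The right side of (3.4) is then $\|(y+v,0,0)-\iota(w)\|^2$. Consider the assignments
$$(y_i+v_i,0,0)\mapsto y_i-v_i\quad\text{for }(y_i,v_i)\in G,\qquad \iota(w)\mapsto c'-w.$$
They do not increase distances. For two points of the first kind, this is the monotonicity of $G$. For two of the second kind, it follows from $\|\iota(w)-\iota(w')\|\ge\|w-w'\|$. For one of each kind, it is (3.4).

By Kirszbraun's theorem [16], the assignments extend to a nonexpansive map $\Phi:V\times\mathbb R^2\to V'$. Define $y$ and $v$ by $y+v=x$ and $y-v=\Phi(x,0,0)$. Nonexpansiveness gives both (3.4) and the monotonicity of $G\cup\{(y,v)\}$. ∎

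**Theorem 3.3.** *If $m\ge2N+1$, then $R_N^*(\mathbb R^m)=s\rho_N$. Moreover, $\rho_N=2N-\frac12\log N+O(1)$.*

*Proof.* Suppose that $\|o-z\|\le\rho_N$. Starting at $o$, apply Lemma 3.1 with $r=\rho_{N-1},\dots,\rho_1$. The resulting point is within distance $1$ of $z$, so its resolvent is $z$ by Lemma 2.1.

Now let $R>\rho_N$ and take $o=0$. By continuity there are positive numbers $r_0,\dots,r_N$ with $r_0\le R$ and $r_n^2=r_{n+1}^2+h(r_{n+1})^2$. Start with $V=\{0\}$, $c_0=0$, and $G=\emptyset$. When the method queries $x_n$, enlarge $V$ to contain $x_n$ and answer by Lemma 3.2 with $r=r_{n+1}$.

After $N$ queries, $\dim V\le2N$, the set $G$ is $(c_N,r_N)$-admissible, and $\|c_N\|^2+r_N^2=r_0^2$. Choose a unit vector $e\perp V$. By (3.3) and Lemma 2.2, each of the points $c_N\pm r_Ne$ is the unique singularity of a field consistent with all the answers. Both have norm $r_0$, so $R_N^*\le R$.

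Finally, the choice $\sec\theta=\sqrt{r+1}$ gives $h(r)\le\sqrt{r+1}+\sqrt r$. For $r\ge1$, inequality (3.1) with $\omega=-r^{-1/2}$ gives $h(r)\ge r^{-1/2}+2\sqrt r\,(1-1/r)^{1/4}$. Thus $h(r)^2=4r+2+O(1/r)$, and
$$\rho_{N+1}=\rho_N+2-\rho_N^{-1}+O(\rho_N^{-2}).$$
Since $\rho_N\to\infty$, summation yields successively $\rho_N\sim2N$, then $\rho_N=2N+O(\log N)$, and then the stated expansion. ∎

The leading term does not require uniqueness.

**Proposition 3.4.** *Uniformly in $m$, one has $R_N(\mathbb R^m)\ge(2-o(1))Ns$ as $N\to\infty$.*

*Proof.* Let $x\notin S$, $z=P_Sx$, $d=\|x-z\|$, and $e=(x-z)/d$. Lemma 2.1 gives $J_1(z+e)\in S$. Values of $A$ on $S$ are normal to $S$ by monotonicity. Hence $J_1(z+e)=P_S(z+e)=z$, that is, $e\in A(z)$.

For $y=J_1x$ and $v=x-y$, we obtain $\langle v,y-z\rangle\ge(d-\|v\|)_+$. Fix $\varepsilon\in(0,1)$, and put $\gamma=2-\varepsilon$ and $x^+=x-\gamma v$. Then
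$$\|x^+-z\|^2=d^2-2\gamma\langle v,y-z\rangle-\gamma\varepsilon\|v\|^2\le\min\{d^2,\ d^2-2\gamma d+\gamma/\varepsilon\}.$$
So this step never increases $d_S$, and it decreases $d_S$ by at least $2-2\varepsilon$ when $d\ge\varepsilon^{-2}$. Let $K=\lceil\varepsilon^{-2}\rceil$. Taking $N-K$ such steps and then $K$ steps of Algorithm P gives $R_N\ge(2-2\varepsilon)(N-K)$. ∎

## 4. Extrapolation and termination in hyperbolic spaces

Let $k>0$ and $\sigma=ks$. We normalize $k=\lambda=1$ and $\alpha=\sigma$, except in the statements of the theorems and the corollary.

### 4.1. An extrapolated algorithm

Fix numbers $t_n\in[0,\sigma)$ for $n\ge1$.

**Algorithm E.** Set $x_0=o$. Having $x_n$, compute $y_n=J_1x_n$ and $\ell_n=d(x_n,y_n)$. If $\ell_n<\sigma$, output $y_n$. Otherwise prolong the geodesic from $x_n$ to $y_n$ by the length $t_{n+1}$, and let $x_{n+1}$ be its endpoint.

Any output belongs to $S$ by Lemma 2.1. Suppose that $\ell_0,\dots,\ell_{N-1}\ge\sigma$, and let $z=P_So$. Define
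$$\nu_n:=\ell_n^{-1}\exp_{y_n}^{-1}x_n,\qquad E_n:=-\langle y_n+\nu_n,z\rangle.$$
Monotonicity gives $\langle\nu_n,z\rangle\le0$, so $E_n\ge\cosh d(y_n,z)\ge1$. For $1\le n<N$, put
$$\delta_n:=\ell_{n-1}-\ell_n,\qquad L_n:=\ell_n+t_n-\log(E_{n-1}/E_n).$$
The loss $L_n$ measures how much of the distance traveled is wasted. The next lemma bounds it in terms of the decrease of the residual.

**Lemma 4.1.** *One has $\delta_n\ge0$ and $L_n\le2t_n+\log2$. Furthermore, there is $w_n\ge0$ such that*
$$w_n^2\le\frac{\delta_n}{\ell_{n-1}+\ell_n}\cdot\frac{e^{2t_n}}{1-e^{-2(\ell_n-t_n)}},\qquad e^{-L_n}\ge\frac{(1-w_ne^{-\ell_n})_+^2}{1+w_n^2}.\tag{4.1}$$

*Proof.* Write $x,t,\ell$ for $x_n,t_n,\ell_n$. Let $\xi$ and $\eta$ be the unit vectors at $x$ pointing to $x_{n-1}$ and $y_n$, respectively. Then
$$\begin{aligned}y_{n-1}&=x\cosh t+\xi\sinh t,&\nu_{n-1}&=x\sinh t+\xi\cosh t,\\ y_n&=x\cosh\ell+\eta\sinh\ell,&\nu_n&=-x\sinh\ell-\eta\cosh\ell.\end{aligned}$$
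Put $\gamma_\pm=(1\pm\langle\xi,\eta\rangle)/2$. The monotonicity inequality $\ell_{n-1}\langle\nu_{n-1},y_n\rangle+\ell\langle\nu_n,y_{n-1}\rangle\le0$ reads
$$(\ell_{n-1}+\ell)\,\gamma_+\sinh(\ell-t)\le\delta_n\,\gamma_-\sinh(\ell+t).$$
Since $\ell>t$, this forces $\gamma_->0$ and $\delta_n\ge0$. It also gives the first part of (4.1), with $w_n^2=\gamma_+/\gamma_-$.

Write $z=Z(x+\zeta)$, where $Z=\cosh d(x,z)$, $\zeta\perp x$, and $\|\zeta\|<1$. Put $a=\langle\eta,\zeta\rangle$. The inequality $\langle\nu_n,z\rangle\le0$ means that $a\ge\tanh\ell$. Moreover,
$$E_{n-1}=e^tZ(1-\langle\xi,\zeta\rangle),\qquad E_n=e^{-\ell}Z(1+a).\tag{4.2}$$
Decomposing $\xi$ and $\zeta$ along $\eta$ and its orthogonal complement, we find
$$1-\langle\xi,\zeta\rangle\ge1-(\gamma_+-\gamma_-)a-2\sqrt{\gamma_+\gamma_-(1-a^2)}=\Big(\sqrt{\gamma_-(1+a)}-\sqrt{\gamma_+(1-a)}\Big)^2.$$
As $\gamma_-=(1+w_n^2)^{-1}$ and $(1-a)/(1+a)\le e^{-2\ell}$, the second part of (4.1) follows.

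Finally, $E_{n-1}\ge\cosh d(y_{n-1},z)\ge e^{-t}Z$ and $E_n\le2e^{-\ell}Z$. Hence $L_n\le2t+\log2$. ∎

**Theorem 4.2.** *Let $k>0$, $m\ge2$, and $\sigma=ks$.*

(i) *If $\sigma\ge1$ and $\mu=\min\{\sigma,\frac12\log(N\sigma)\}$, then $kR_N(\mathbb M_k^m)\ge N\sigma+(N-1)\mu-3N$.*

(ii) *For every $\sigma>0$ and $t\in[0,\sigma)$, there is $C=C(\sigma,t)$ such that $kR_N(\mathbb M_k^m)\ge N(\sigma+t)-C\log(2N)$.*

*Proof.* Suppose that Algorithm E has not stopped after $N$ evaluations. The second formula in (4.2) also holds for $n=0$, and gives $\log E_0\le d_S(o)-\ell_0$. Since $E_{N-1}\ge1$,
$$d_S(o)\ge\sum_{n=0}^{N-1}\ell_n+\sum_{n=1}^{N-1}(t_n-L_n).$$
Using $\sum_{n=0}^{N-1}\ell_n=N\ell_{N-1}+\sum_{n=1}^{N-1}n\delta_n$, we obtain
$$d_S(o)\ge N\sigma+\sum_{n=1}^{N-1}(t_n+n\delta_n-L_n).\tag{4.3}$$

(i) Choose $t_n=\min\{\sigma-1,\frac12\log(n\sigma)\}$. Then (4.1) gives
$$w_n^2\le n\delta_n,\qquad w_n^2e^{-2\ell_n}\le(e^2-1)^{-1}<1/4,$$
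and so $L_n\le n\delta_n+\log4$. Also, $t_n\ge\mu-1-\frac12\log(N/n)$ and $\sum_{n=1}^{N}\log(N/n)\le N$. Thus (4.3) yields $d_S(o)>N\sigma+(N-1)\mu-3N$.

(ii) Choose $t_n=t$. If $w_n\le1/2$, then (4.1) gives $L_n\le5w_n$. Otherwise $L_n\le2t+\log2\le(4t+2)w_n$. In both cases, for some $C_1=C_1(\sigma,t)$,
$$L_n\le C_1\sqrt{\delta_n}\le n\delta_n+C_1^2/(4n).$$
Substitution in (4.3) completes the proof. ∎

### 4.2. A matching bound in high dimension

**Lemma 4.3.** *Let $V\subset\mathbb R^{1,m}$ be a linear subspace containing $c,x\in\mathbb H^m$, and let $e\perp V$ be a unit vector. Let $G\subset V\times V$ be a finite monotone set with $\langle v_i-\sigma y_i,c\rangle\le0$ for all $(y_i,v_i)\in G$. Then there are $y\in\mathbb H^m\cap(V\oplus\mathbb Re)$ and $\theta\in[0,1)$ such that, for $v=\exp_y^{-1}x$, the set $G\cup\{(y,v)\}$ is monotone and*
$$\langle v-\sigma y,c+\theta e\rangle\le0,\qquad(1-\theta^2)^{-1/2}\le\exp(2\sigma).$$

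*Proof.* Put $H=\mathbb H^m\cap(V\oplus\mathbb Re)$ and $\beta_0=\sigma\coth\sigma>\sigma$. Define the following continuous functions of $y\in H$:
$$v=\exp_y^{-1}x,\quad\ell=d(x,y),\quad\beta=\ell\coth\ell,\quad\hat\beta=\max\{\beta,\beta_0\},$$
$$p_*=c+\sqrt{\sigma/\hat\beta}\;e,\qquad u_*=-\sigma c-\sqrt{\sigma\hat\beta}\;e.$$
Here $\beta=1$ when $\ell=0$. The vector $p_*$ is future timelike, and
$$\langle p_*,u_*\rangle=0,\qquad \langle v_i,p_*\rangle+\langle u_*,y_i\rangle=\langle v_i-\sigma y_i,c\rangle\le0.$$
Thus the family $\{(p_j,u_j)\}:=G\cup\{(p_*,u_*)\}$ satisfies $\langle u_i,p_j\rangle+\langle u_j,p_i\rangle\le0$ for all $i,j$.

We claim that the functions $\psi_j(y):=(\langle v,p_j\rangle+\langle u_j,y\rangle)_+$ have a common zero. Suppose not, and set $P=\sum_j\psi_jp_j$ and $U=\sum_j\psi_ju_j$. The normalizations of all the $p_j$ lie in a fixed closed ball of $H$. By convexity, so does $P/\sqrt{-\langle P,P\rangle}$. Brouwer's theorem gives $y$ with $P=ay$ for some $a>0$. At this point,
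$$0<\sum_j\psi_j^2=\langle v,P\rangle+\langle U,y\rangle=\langle U,P\rangle/a\le0,$$
a contradiction.

Fix a common zero $y$. Then $G\cup\{(y,v)\}$ is monotone. Put $W=\sigma y-v$ and $y_e=\langle y,e\rangle$. Since $x\perp e$, (2.2) gives $\langle v,e\rangle=-\beta y_e$, so $\langle W,e\rangle=(\sigma+\beta)y_e$. The equation $\psi_*(y)=0$ says that
$$-\langle W,c\rangle\le\sqrt{\sigma/\hat\beta}\,(\beta+\hat\beta)\,y_e.\tag{4.4}$$

Suppose that $\ell<\sigma$. Then $\hat\beta=\beta_0$, and $W$ is future timelike with $\langle W,W\rangle=\ell^2-\sigma^2$. Hence the left side of (4.4) is at least $(\sigma^2-\ell^2+\langle W,e\rangle^2)^{1/2}$. Squaring gives
$$\sigma^2-\ell^2\le(\beta_0-\sigma)(\sigma-\beta^2/\beta_0)\,y_e^2.$$
Now $\beta\ge\ell\coth\sigma$ implies $\beta^2/\beta_0\ge\ell^2/\sigma$. Also $y_e^2\le\sinh^2\sigma$, and $(\beta_0-\sigma)\sinh^2\sigma\le\sigma/2$. The right side is therefore at most $(\sigma^2-\ell^2)/2$, which is impossible.

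Consequently $\ell\ge\sigma$ and $\hat\beta=\beta\ge\beta_0$. With $\theta=2\sqrt{\sigma\beta}/(\sigma+\beta)$, inequality (4.4) is the first required inequality. The second follows from
$$(1-\theta^2)^{-1/2}=\frac{\beta+\sigma}{\beta-\sigma}\le\frac{\beta_0+\sigma}{\beta_0-\sigma}=\exp(2\sigma).\qquad∎$$

**Theorem 4.4.** *If $k>0$ and $m\ge2N+1$, then $R_N^*(\mathbb M_k^m)\le2Ns+k^{-1}\log2$.*

*Proof.* Start with $c=o$, $V=\mathbb Ro$, and $G=\emptyset$. At each query, enlarge $V$ to contain the query point and answer by Lemma 4.3. Add the new pair to $G$, replace $V$ by $V\oplus\mathbb Re$, and replace $c$ by $(c+\theta e)/\sqrt{1-\theta^2}$. The hypothesis on $G$ persists, and $\cosh d(o,c)$ grows by a factor of at most $\exp(2\sigma)$.

After $N$ queries, $\dim V\le2N+1$, so there is still a unit vector $e\perp V$. For $\varepsilon>0$, the two points $z_\pm=c\cosh\varepsilon\pm e\sinh\varepsilon$ satisfy
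$$\langle v_i,z_\pm\rangle\le\sigma\langle y_i,z_\pm\rangle\le-\sigma\sinh d(y_i,z_\pm).$$
By (2.2), Lemma 2.2 applies to both. Since $\cosh d(o,z_\pm)\le\exp(2N\sigma)\cosh\varepsilon$, letting $\varepsilon\to0$ gives $\cosh R_N^*\le\exp(2N\sigma)$. This implies the assertion. ∎

Theorems 3.3, 4.2(ii), and 4.4, together with Proposition 3.4, give the following result.

**Corollary 4.5.** *Fix $k\ge0$ and $s>0$, and let $m_N\ge2N+1$. Then*
$$\lim_{N\to\infty}\frac{R_N(\mathbb M_k^{m_N})}{Ns}=\lim_{N\to\infty}\frac{R_N^*(\mathbb M_k^{m_N})}{Ns}=2.$$

## 5. Minimization problems

We now construct hard convex functions in every dimension $m\ge2$, for arbitrary prescribed parameters. Let $k>0$ and put
$$\sigma_n:=k\alpha/\lambda_n,\qquad T:=N+\sum_{n<N}\sigma_n,\qquad\varepsilon:=1/T,\qquad\bar\sigma_n:=(1+(N+1)\varepsilon)\sigma_n.$$
In the construction we normalize $k=\alpha=1$, so that $\sigma_n=1/\lambda_n$. The letter $C$ denotes absolute constants.

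### 5.1. A family of convex functions

Use coordinates $(u,\tau)\in\mathbb R^{m-1}\times\mathbb R$ with metric $e^{-2\tau}|du|^2+d\tau^2$, and let $o=(0,0)$. Along a unit speed geodesic, put $p=e^{-\tau}\dot u$ and $q=\dot\tau$. Then
$$|p|^2+q^2=1,\qquad\dot p=qp,\qquad\dot q=-|p|^2.$$
For $a\in\mathbb R^{m-1}$ and $\xi=e^{-\tau}(u-a)$, it follows that
$$\dot\xi=p-q\xi,\qquad\ddot\xi=\xi,\qquad (e^{-\tau})^{\cdot\cdot}=e^{-\tau}.\tag{5.1}$$
Let $\phi:\mathbb R\to\mathbb R$ be smooth, with
$$0\le\phi''\le\varepsilon,\qquad1+\varepsilon\le\phi'\le1+(N+1)\varepsilon\le3.\tag{5.2}$$
Define
$$F_a(u,\tau):=\phi(\tau)+6|\xi|^2,\qquad g_a(u,\tau):=\max\{|u-a|,\sqrt\varepsilon\,e^\tau\}.$$
Since $|p|^2\le2(|\dot\xi|^2+|\xi|^2)$, we have
$$\ddot F_a=\phi''-(\phi'+\phi'')|p|^2+12(|\dot\xi|^2+|\xi|^2)\ge\phi''+|p|^2+|\xi|^2.\tag{5.3}$$
In particular, $F_a$ is convex. The first lemma below allows us to move the axis $\{u=a\}$ inside a sublevel set of $g_a$. The second limits how closely one proximal step can approach the axis.

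**Lemma 5.1.** *There is an absolute constant $\eta\in(0,1/4)$ with the following property. Let $r>0$, and suppose that $\phi''(\tau)=\varepsilon$ whenever $r/2\le\sqrt\varepsilon e^\tau\le r$. If $|a'-a|\le\eta r$, then there is a smooth convex function equal to $F_{a'}$ on $\{g_a\le r/2\}$ and to $F_a$ on $\{g_a\ge3r/4\}$.*

*Proof.* Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Put
$$U=(u-a)/r,\quad Y=\sqrt\varepsilon e^\tau/r,\quad\omega=re^{-\tau},\quad\Delta=(a'-a)/r.$$
The function
$$G:=F_a+\chi(|U|)\chi(Y)(F_{a'}-F_a)=F_a+\omega^2P(U,Y)$$
has the required values, where $P=6\chi(|U|)\chi(Y)(|\Delta|^2-2\Delta\cdot U)$. The function $P$ and its first two derivatives are bounded by $C\eta$.

It remains to check $\ddot G\ge0$ where $r/2\le g_a\le r$. In this region,
$$|\dot U|=|p|/\omega,\quad|\ddot U|\le2|p|/\omega,\quad|\dot Y|,|\ddot Y|\le1,\quad|\dot\omega|\le\omega,\quad\ddot\omega=\omega.$$
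Hence $|\ddot G-\ddot F_a|\le C\eta(|p|^2+\omega^2)$. If $|U|\ge1/2$, then $\omega^2\le4|\xi|^2$. Otherwise $1/2\le Y\le1$, and $\omega^2=\varepsilon/Y^2\le4\phi''$. By (5.3), $\ddot G\ge0$ when $\eta$ is small enough. ∎

**Lemma 5.2.** *If $x=\exp_y(\sigma_n\nabla F_a(y))$, then $|u(x)-a|\le B_n\,g_a(y)$, where*
$$B_n:=C_0\exp\big(\bar\sigma_n+\min\{\bar\sigma_n,\tfrac12\log T\}\big)$$
*and $C_0\ge1$ is an absolute constant.*

*Proof.* Take $a=0$, and write $y=(u,\tau)$ and $\bar\sigma=\bar\sigma_n$. In the orthonormal coordinate frame,
$$\nabla F_0(y)=(12\xi,\ \phi'-12|\xi|^2),\qquad 1\le\|\nabla F_0(y)\|\le\phi'\cdot(1+72|\xi|^2).$$
Let $(p,q)$ be the direction of this vector, and let $\ell=d(x,y)\le\bar\sigma(1+72|\xi|^2)$. Solving (5.1) gives $|u(x)-u|=e^\tau\Lambda$, where $\Lambda=|p|/(\coth\ell-q)$. We claim that
$$\Lambda\le C\min\{e^{\bar\sigma},|\xi|e^{2\bar\sigma}\}.\tag{5.4}$$

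- If $|\xi|\ge1$, then $q<0$, so $\Lambda\le1$.
- If $e^{-\bar\sigma}\le|\xi|\le1$, then $|p|\ge|\xi|/C$, so $\Lambda\le|p|/(1-q)\le2/|p|\le Ce^{\bar\sigma}$.
- If $|\xi|\le e^{-\bar\sigma}$, then $\ell\le\bar\sigma+C$, so $\Lambda\le|p|/(\coth\ell-1)\le C|\xi|e^{2\bar\sigma}$.

Each case gives (5.4). Since $e^\tau\le\sqrt T\,g_0(y)$ and $e^\tau|\xi|=|u|\le g_0(y)$, the lemma follows. ∎

### 5.2. Lower bounds for termination

**Theorem 5.3.** *There is an absolute constant $C$ such that the following holds. Let $k>0$, $m\ge2$, and let $\lambda_0,\dots,\lambda_{N-1}>0$ be arbitrary. For every $N$-step method on $\mathbb M_k^m$, there are a finite convex function $f$ and a point $z$ with $f\ge f(z)+\alpha d(\cdot,z)$ and*
$$k\,d(o,z)\le\sum_{n<N}\big(\sigma_n+\min\{\sigma_n,\tfrac12\log T\}\big)+\tfrac12\log T+CN,\tag{5.5}$$
*such that the method, applied to $\partial f$, does not output $z$. In particular, $kR_N^*(\mathbb M_k^m)$ is at most the right side of (5.5).*

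*Proof.* Set $r_0=1$ and $r_{n+1}=\eta r_n/(2B_n)$. These numbers do not depend on $\phi$. Each of the $N$ intervals $\{\tau:r_n/2\le\sqrt\varepsilon e^\tau\le r_n\}$, $n<N$, has length $\log2<1$. We can therefore choose $\phi$ satisfying (5.2) with $\phi''=\varepsilon$ on all of them.

*Answering the queries.* We construct smooth convex functions $f_n$ and vectors $a_n$ such that $f_n=F_{a_n}$ on $Q_n:=\{g_{a_n}<r_n\}$. Start with $a_0=0$ and $f_0=F_0$. Given the query $x_n$, choose $a_{n+1}$ with
$$|a_{n+1}-a_n|=\eta r_n,\qquad|u(x_n)-a_{n+1}|\ge\eta r_n.$$
On $Q_n$, replace $f_n$ by the function of Lemma 5.1 for $(a,a',r)=(a_n,a_{n+1},r_n)$, and call the result $f_{n+1}$. Convexity is a local property, so $f_{n+1}$ is smooth and convex. It equals $F_{a_{n+1}}$ on $Q_{n+1}$, because $Q_{n+1}\subset\{g_{a_n}<r_n/2\}$.

Answer with the resolvent $y_n$ of $\partial f_{n+1}$ at $x_n$. If $y_n$ belonged to $Q_{n+1}$, Lemma 5.2 would give
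$$|u(x_n)-a_{n+1}|\le B_nr_{n+1}=\eta r_n/2,$$
contrary to the choice of $a_{n+1}$. Thus $y_n\notin Q_{n+1}$. All later changes take place in closed subsets of $Q_{n+1}$, so they preserve this answer.

*Inserting a sharp minimizer.* Put $a=a_N$ and $r=r_N$. Let $z=(a,\tau_*)$, where $e^{\tau_*}\le r/(6\sqrt T)$. We claim that
$$F_a(x)>F_a(z)+d(x,z)\quad\text{whenever }g_a(x)\ge r/2.\tag{5.6}$$
For such a point $x=(u,\tau)$, put $\varrho=(|u-a|^2+e^{2\tau})^{1/2}$. Then $\varrho\ge r/2\ge3\sqrt Te^{\tau_*}$, and so
$$b:=\log(\varrho^2e^{-\tau-\tau_*})=\tau-\tau_*+\log(1+|\xi|^2)\ge\log(\varrho e^{-\tau_*})>1.$$
The distance formula $2\cosh d(x,z)=(\varrho^2+e^{2\tau_*})e^{-\tau-\tau_*}$ gives $d(x,z)\le b+\varepsilon/9$. On the other hand, by (5.2),
$$F_a(x)-F_a(z)\ge\phi'(\tau_*)(\tau-\tau_*)+6|\xi|^2\ge\phi'(\tau_*)\,b>b+\varepsilon.$$
This proves (5.6).

Define $f=\max\{F_a,\,F_a(z)+d(\cdot,z)\}$ on $Q_N$, and $f=f_N$ elsewhere. By (5.6), $f$ differs from $f_N$ only in $\{g_a\le r/2\}$. Hence $f$ is convex and consistent with all the answers. The inequality $f\ge f(z)+d(\cdot,z)$ holds near $z$, and therefore everywhere by convexity. In particular, $\partial f\in\mathcal A_1(\mathbb M_1^m)$, with unique singularity $z$.

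Use this construction with $\tau_*=\log(r_N/(6\sqrt T))$ and with that value minus $1$. The method fails on at least one of the two functions. For both,
$$d(o,z)\le|a_N|+|\tau_*|\le\sum_{n<N}\log B_n+\tfrac12\log T+CN.$$
Since $\sum_{n<N}(\bar\sigma_n-\sigma_n)\le N+1$, estimate (5.5) follows. ∎

**Corollary 5.4.** *Let $m\ge2$, $\lambda_n=\lambda$, and $\sigma=ks\ge1$. Then (1.2) holds with an absolute implied constant. It also holds for $R_N^*$, and when either class of fields is restricted to subdifferentials of convex functions.*

*Proof.* Combine Theorems 4.2(i) and 5.3, using $N\sigma\le T\le2N\sigma$ and $\mu=O(N+\log\sigma)$. ∎

**Corollary 5.5.** *For every $m\ge2$, every $N$, and arbitrary prescribed parameters,*
$$\inf_MR_N(M)=\lim_{k\to\infty}R_N^*(\mathbb M_k^m)=\sum_{n<N}\frac{\alpha}{\lambda_n},$$
*where the infimum is over pointed $m$-dimensional Hadamard manifolds. The same holds when the fields are restricted to subdifferentials of convex functions.*

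*Proof.* Algorithm P achieves the last quantity on every $M$, by Lemma 2.1. Conversely, Theorem 5.3 gives
$$R_N^*(\mathbb M_k^m)\le\sum_{n<N}\frac\alpha{\lambda_n}+\frac{(N+1)\log T}{2k}+\frac{CN}k,$$
and $T=O(k)$ as $k\to\infty$. ∎

## 6. Examples

*Example 6.1.* Take $\alpha=\lambda=1$ and $A=\partial\|\cdot-z\|$ on $\mathbb R^m$. Two steps of Algorithm P reach $z$ only from distance at most $2$. The method of Theorem 3.3 succeeds with two evaluations from distance $\rho_2=2.594\ldots$, for every field in $\mathcal A_1(\mathbb R^m)$ with a unique singularity. For $m\ge5$, no deterministic method guarantees more.

*Example 6.2.* Consider convex functions with global weak sharp minima on the Poincaré plane. Fix $\theta\ge0$, and let $N=\lceil e^{2\theta s}\rceil$ with $s\to\infty$. By Corollary 5.4, the ratio of the optimal radius to $Ns$ tends to
$$1+\min\{1,\theta\}.$$
The Euclidean situation is quite different. There, the estimate $f(x_n)-\min f=O(\lambda d_S(x_0)^2/n^2)$ for Güler's method [11] halves a distance $R\ge s$ in $O(\sqrt{R/s})$ steps. Restarting therefore gives a radius of order at least $N^2s$. For the proximal oracle on the Poincaré plane, introduced for Hadamard manifolds in [10], Corollary 5.4 rules out any such quadratic growth when $s\ge1$.

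## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[2] G. C. Bento and J. X. Cruz Neto, *Finite termination of the proximal point method for convex functions on Hadamard manifolds*, Optimization, 63 (2014), pp. 1281–1288.

[3] S. Bubeck, Y. T. Lee, and M. Singh, *A geometric alternative to Nesterov's accelerated gradient descent*, arXiv:1506.08187, 2015.

[4] C. Criscitiello, *Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space*, arXiv:2610.26815, 2026.

[5] C. Criscitiello and N. Boumal, *Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles*, in Proc. COLT, PMLR 178, 2022, pp. 496–542.

[6] C. Criscitiello and N. Boumal, *Curvature and complexity: Better lower bounds for geodesically convex optimization*, in Proc. COLT, 2023; arXiv:2306.02959.

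[7] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math., 15 (1964), pp. 445–447.

[8] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

[9] M. C. Ferris, *Finite termination of the proximal point algorithm*, Math. Program., 50 (1991), pp. 359–366.

[10] O. P. Ferreira and P. R. Oliveira, *Proximal point algorithm on Riemannian manifolds*, Optimization, 51 (2002), pp. 257–270.

[11] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim., 2 (1992), pp. 649–664.

[12] L. Hamilton and A. Moitra, *A no-go theorem for robust acceleration in the hyperbolic plane*, in Adv. Neural Inf. Process. Syst. 34, 2021.

[13] I. Izmestiev, *Projective background of the infinitesimal rigidity of frameworks*, Geom. Dedicata, 140 (2009), pp. 183–203.

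[14] Z. Jia, Y. Shehu, and Y. Yao, *Anderson acceleration of the proximal point method: The exact adaptive minimax, a spectral phase transition, and optimal safeguarding*, arXiv:2607.24643, 2026.

[15] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57–87.

[16] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., 22 (1934), pp. 77–108.

[17] C. Li, G. López, and V. Martín-Márquez, *Monotone vector fields and the proximal point algorithm on Hadamard manifolds*, J. Lond. Math. Soc. (2), 79 (2009), pp. 663–683.

[18] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405–418.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[20] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, in Proc. ICML, PMLR 162, 2022.

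[21] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[22] J. Wang, C. Li, G. Lopez, and J.-C. Yao, *Proximal point algorithms on Hadamard manifolds: Linear convergence and finite termination*, SIAM J. Optim., 26 (2016), doi:10.1137/15M1051257.

[23] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Geodesically convex optimization in hyperbolic space: Matching lower bounds*, arXiv:2610.12184, 2026.
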